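# Densest k-Subgraph Mining below Unit Diagonal Loading: Exact Value and Sharp Thresholds of the Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest $k$-Subgraph (DkS) problem on an unweighted simple graph has a continuous relaxation that is known to be tight for diagonal loading $\lambda\ge1$. We settle the range $0\le\lambda<1$. We extend the Motzkin-Straus theorem to an exact formula for the value of the relaxation, valid for every graph and every $k$. The formula gives the least nonnegative tight loading of each instance. When $k$ exceeds the clique number $\omega\ge2$, the largest possible additive gap is exactly $(1-\lambda)\Gamma$, for an explicit $\Gamma=\Gamma(k,\omega)\le\min\{\omega/4,(3-2\sqrt2)k\}$. In the same regime, keeping the $k$ largest entries of an arbitrary global maximizer solves DkS on all graphs if and only if $\lambda>\max\{0,1-2/\Gamma\}$. The relaxation is tight on all graphs with a unique optimum if and only if $\lambda\ge1-2/\Gamma$. We also show that deciding tightness is $\Theta_2^p$-complete for each fixed rational $\lambda<1$, and we find the least loading that is tight for all $d$-uniform hypergraphs, where $2\le d\le k$.

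## Introduction

Finding a densely connected set of vertices is a basic task in graph mining, with uses in biology, social network analysis and fraud detection (Lanciano et al. 2024). Without a size constraint, the subgraph of largest average degree can be found in polynomial time (Goldberg 1984). Prescribing the size gives the Densest $k$-Subgraph (DkS) problem, which is NP-hard (Feige, Peleg, and Kortsarz 2001).

One practical approach adds $\lambda$ times the identity to the adjacency matrix and maximizes the resulting quadratic form over the convex hull of the feasible set. A large $\lambda$ makes this relaxation tight but creates poor local maximizers, so it matters how small $\lambda$ can be. Lu, Sidiropoulos, and Konar (2025a) answered this question for $k$ at most the clique number $\omega$. The least nonnegative tight loading is $1$ if $k<\omega$, and $0$ if $k=\omega$. For $k>\omega$, they left tightness undecided for every $\lambda\in[0,1]$. The endpoint $\lambda=1$ has since been settled, and this paper treats the whole interval.

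**Related Work:** Barman (2018) proved tightness for all $k$ at $\lambda=2$. Lu, Sidiropoulos, and Konar (2026, Theorem 2.3) lowered this to $\lambda\ge1$ and described the optimization landscape for $\lambda>1$. To our knowledge, this is the strongest earlier tightness result. It extends to edge weights and attribute constraints (Lu, Sidiropoulos, and Konar 2025b). These works show that no $\lambda<1$ is tight on all instances. For $k>\omega$, they do not determine which instances fail, how large the gap is, or whether the maximizers still reveal a densest subgraph. Liu et al. (2025) give an exact relaxation with a different, graph-dependent penalty.

Our first step, shifting weight between two coordinates, goes back to Motzkin and Straus (1965). Bomze (1997) showed that with loading $1/2$, local maximizers over the simplex are uniform on cliques. Hager and Krylyuk (1999) used the same shifts under box constraints for graph partitioning. We add an integrality argument that accounts for the coordinates equal to one, a global exchange argument that limits the number of fractional coordinates, and matching constructions.

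For uniform hypergraphs, Bernasconi et al. (2026) solve the analogous problem through an $\ell_2$-regularized generating polynomial. We are not aware of an earlier determination of the least regularization weight. Recognizing exactness is known to be NP-hard for other relaxations, such as the semidefinite relaxation of Max-Cut (Bhardwaj 2026).

**Contributions:** We prove the following.

- An exact formula for the relaxed optimum, for all graphs, all $k$ and all $\lambda\in[0,1]$ (Theorem 2). Its case $k=1$ is the main theorem of Lu, Sidiropoulos, and Konar (2025a), and its case $\lambda=1$ is their later tightness theorem.
- For every $k>\omega\ge2$ and $\lambda\in[0,1)$, the exact worst-case gap (Theorem 3). We also find the exact range of $\lambda$ in which rounding a global maximizer always solves DkS (Theorem 4). This range contains every $\lambda\in(0,1)$ with $\lambda>1-8/\omega$.
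- The least loading that is tight for all $d$-uniform hypergraphs, for every $2\le d\le k$ (Theorem 5).
- $\Theta_2^p$-completeness of deciding tightness, for every fixed rational $\lambda<1$ (Theorem 6).

The guarantees concern global maximizers, which remain hard to compute.

**Notation:** Bold letters denote vectors and matrices, $[n]=\{1,\dots,n\}$, and $\mathbf 1_T$ is the indicator vector of $T$. A $k$-set is a set of $k$ vertices, and $e(T)$ is the number of edges inside $T$. A non-edge is a pair of distinct non-adjacent vertices. A *top-$k$ rounding* of $\boldsymbol x$ is any $k$-set $T$ such that $x_i\ge x_j$ for all $i\in T$ and $j\notin T$.

## Problem Formulation

Let $\mathcal G$ be an unweighted simple graph on $[n]$ with adjacency matrix $\boldsymbol A$ and clique number $\omega$, and let $k\in[n]$. DkS asks for $e_k=\max_{|T|=k}e(T)$. A $k$-set attaining this value is called *densest*. The loaded relaxation is

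$$
\max_{\boldsymbol x\in\mathcal C_k^n}\ h_\lambda(\boldsymbol x):=\boldsymbol x^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x-\lambda k,
\qquad
\mathcal C_k^n=\Big\{\boldsymbol x\in[0,1]^n:\sum_i x_i=k\Big\}. \tag{1}
$$

We subtract the constant $\lambda k$ so that $h_\lambda(\mathbf 1_T)=2e(T)$ for every $k$-set $T$. Put

$$
\operatorname{gap}_\lambda(\mathcal G,k)=\max_{\boldsymbol x\in\mathcal C_k^n}h_\lambda(\boldsymbol x)-2e_k\ \ge 0 .
$$

The relaxation is *tight* if the gap is zero. On $\mathcal C_k^n$ we have

$$
h_\lambda(\boldsymbol x)=\boldsymbol x^{\mathsf T}\boldsymbol A\boldsymbol x-\lambda p(\boldsymbol x),\qquad p(\boldsymbol x):=\sum_i x_i(1-x_i)\in[0,k]. \tag{2}
$$

Hence the gap is continuous and nonincreasing in $\lambda$. For $k=1$ the feasible set is the probability simplex, and the optimum is known.

**Theorem 1** (Motzkin and Straus 1965 for $\lambda=0$; Lu, Sidiropoulos, and Konar 2025a)**.** *For $\lambda\in[0,1]$, the maximum of $\boldsymbol x^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x$ over $\mathcal C_1^n$ is $1-(1-\lambda)/\omega$.*

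Scaling by $k$ solves (1) when $k\le\omega$. For $k>\omega$, the scaled uniform vector on a maximum clique violates the bounds $x_i\le1$. The following object takes the place of the clique.

**Definition 1.** A *tie* is a pair $\tau=(S,Q)$ of disjoint vertex sets such that

- $Q$ is a clique;
- all vertices of $Q$ have the same number of neighbors in $S$;
- the integers $q=|Q|$ and $r=k-|S|$ satisfy $1\le r<q$.

Its *members* are the $k$-sets $S\cup R$ with $R\subset Q$ and $|R|=r$. All members have the same number of edges. The *deficit*, *width* and *center* of $\tau$ are

$$
\delta(\tau)=e_k-e(S\cup R),\qquad w(\tau)=\frac{r(q-r)}q,\qquad \boldsymbol x_\tau=\mathbf 1_S+\frac rq\mathbf 1_Q .
$$

The deficit is a nonnegative integer. The top-$k$ roundings of the center are exactly the members.

**Theorem 2** (Motzkin-Straus Theorem with Upper Bounds)**.** *For every graph $\mathcal G$, every $k\in[n]$ and every $\lambda\in[0,1]$,*

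$$
\max_{\boldsymbol x\in\mathcal C_k^n}\boldsymbol x^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x
=2e_k+\lambda k+\max\Big\{0,\ \max_\tau\big[(1-\lambda)w(\tau)-2\delta(\tau)\big]\Big\}, \tag{3}
$$

*where $\tau$ ranges over all ties and an empty maximum is $-\infty$. If $0<\lambda<1$, every non-integral local maximizer of (1) is the center of a tie.*

*Proof.* See Appendix A. □

For $k=1$, the ties are the pairs $(\emptyset,Q)$ with $Q$ a clique of size $q\ge2$. They have deficit $0$ and width $1-1/q$, so (3) reduces to Theorem 1.

Call $(\mathcal G,k)$ *swap-free* if no two densest $k$-sets have an edge of $\mathcal G$ as their symmetric difference. Every instance with a unique densest $k$-set is swap-free.

**Corollary 1.** *For $\lambda\ge0$, the relaxation (1) is tight if and only if*

$$
\lambda\ \ge\ \lambda^*(\mathcal G,k):=\max\Big\{0,\ \max_\tau\Big[1-\frac{2\delta(\tau)}{w(\tau)}\Big]\Big\}.
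$$

*If the instance is not swap-free, then $\lambda^*=1$. If it is swap-free, then $\lambda^*\le\max\{0,1-8/\omega\}$.*

*Proof.* The criterion follows from (3) for $\lambda\le1$, and from monotonicity of the gap for $\lambda>1$. If $S\cup\{i\}$ and $S\cup\{j\}$ are densest and $ij$ is an edge, then $(S,\{i,j\})$ is a tie of deficit $0$. Conversely, every tie has two members whose symmetric difference is an edge. So the instance is swap-free exactly when every tie has $\delta(\tau)\ge1$. Finally, $w(\tau)\le q/4\le\omega/4$. □

In particular, if $\omega\le8$, then either the full loading $\lambda=1$ is needed for tightness or no loading is needed at all.

## Proposed Loading Rules

We now turn (3) into rules that use only $k$ and $\omega$. For integers $k>\omega\ge2$, define

$$
\Gamma(k,\omega)=\max\Big\{\frac{r(q-r)}q:\ r,q\in\mathbb Z,\ 1\le r<q\le\omega,\ q+r\le k\Big\}. \tag{4}
$$

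We have $\Gamma\le\lfloor\omega^2/4\rfloor/\omega$, with equality once $k\ge\lfloor3\omega/2\rfloor$. We also have $\Gamma\le(3-2\sqrt2)k$, because with $\rho=1+r/q$ the objective in (4) equals $(q+r)(3-\rho-2/\rho)$.

**The Worst-Case Gap:** Ties need not satisfy $q+r\le k$. However, for $k>\omega$ those that violate this inequality can be dropped from (3), and the resulting bound is attained.

**Theorem 3.** *Let $k>\omega\ge2$. Every graph $\mathcal G$ with clique number $\omega$ and at least $k$ vertices satisfies*

$$
\operatorname{gap}_\lambda(\mathcal G,k)\le(1-\lambda)\,\Gamma(k,\omega)\qquad\text{for all }\lambda\in[0,1].
$$

*For each such pair $(k,\omega)$, one of these graphs attains equality for all $\lambda\in[0,1]$.*

*Proof.* See Appendix B. □

Thus even without loading, half the relaxed optimum exceeds $e_k$ by at most $\omega/8$, however large $n$ and $k$ are.

**Exact Solutions below Unit Loading:** In practice the output of the relaxation is rounded to its $k$ largest entries. What matters is then whether the rounded set is densest, and this requires less loading than tightness does.

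**Theorem 4.** *Let $k>\omega\ge2$, $\lambda\in[0,1)$ and $\Lambda=1-2/\Gamma(k,\omega)$. Let $\mathfrak G$ be the class of graphs with clique number $\omega$ and at least $k$ vertices.*

*(a) Every top-$k$ rounding of every global maximizer of (1) is a densest $k$-set, for all $\mathcal G\in\mathfrak G$, if and only if $\lambda>\max\{0,\Lambda\}$.*

*(b) The relaxation is tight for all $\mathcal G\in\mathfrak G$ such that $(\mathcal G,k)$ is swap-free if and only if $\lambda\ge\Lambda$. The same equivalence holds for the graphs in $\mathfrak G$ with a unique densest $k$-set.*

*Proof.* See Appendix C. □

A value above $2$ in (4) requires either $q=9$ and $r\ge4$, or $q\ge10$ and $r\ge3$. The pair $(q,r)=(9,4)$ gives $20/9$. So for $k>\omega\ge2$ there are two cases.

- If $\omega\le8$ or $k\le12$, then $\Lambda\le0$. Every $\lambda\in(0,1)$ yields an exact solution after rounding.
- If $\omega\ge9$ and $k\ge13$, then $1/10\le\Lambda\le1-8/\omega$. The upper bound is attained when $\omega$ is even and $k\ge3\omega/2$.

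Table 1 evaluates the bounds for the benchmark networks of Lu, Sidiropoulos, and Konar (2025a), using the clique numbers reported there.

| Network | $\omega$ | Bound on $\operatorname{gap}_0/2$ (edges) | Loading sufficient in Theorem 4(a) |
|---|---|---|---|
| Facebook | 69 | 8.63 | 0.885 |
| web-Stanford | 61 | 7.63 | 0.869 |
| com-Youtube | 17 | 2.12 | 0.528 |
| soc-Pokec | 29 | 3.63 | 0.724 |
| as-Skitter | 67 | 8.38 | 0.881 |
| com-Orkut | 51 | 6.38 | 0.844 |

Table 1: Consequences of Theorems 3 and 4, rounded up and valid for every $k>\omega$.

**Uniform Hypergraphs:** For a $d$-uniform hypergraph $\mathcal H$ on $n\ge k$ vertices, put

$$
f_{\mathcal H}(\boldsymbol x)=d!\sum_{Y\in\mathcal H}\prod_{i\in Y}x_i .
$$

This equals $\boldsymbol x^{\mathsf T}\boldsymbol A\boldsymbol x$ when $d=2$. The unit loading for graphs is the first case of a general formula.

**Theorem 5.** *Let $2\le d\le k$. The function $f_{\mathcal H}(\boldsymbol x)+\lambda\|\boldsymbol x\|_2^2$ has an integral maximizer over $\mathcal C_k^n$, for every $n\ge k$ and every $d$-uniform hypergraph $\mathcal H$ on $[n]$, if and only if*

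$$
\lambda\ \ge\ \lambda_d(k):=k^{d-1}-(k-1)(k-2)\cdots(k-d+1).
$$

*Proof.* See Appendix D. □

For example, $\lambda_2(k)=1$ and $\lambda_3(k)=3k-2$.

## Computational Complexity

The criterion in Corollary 1 involves $e_k$, so one may ask for a criterion that is easier to check. Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with logarithmically many queries to an NP oracle. It contains NP and is closed under complement.

**Theorem 6.** *Fix a rational $\lambda<1$, possibly negative. Given $(\mathcal G,k)$, deciding whether (1) is tight is $\Theta_2^p$-complete under polynomial-time many-one reductions. Hardness holds for instances with $k>\omega$.*

*Proof.* See Appendix E. □

So unless $\mathrm{NP}=\mathrm{coNP}$, neither tightness nor its failure has polynomial-time checkable certificates for any fixed rational $\lambda<1$. For $\lambda\ge1$ the answer is always yes.

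## Conclusion

We determined the value of the loaded DkS relaxation for every unweighted simple graph, every $k$ and every $\lambda\in[0,1]$. For $k>\omega\ge2$, the single quantity $\Gamma(k,\omega)$ gives the worst-case gap, the loading needed for exact rounding, and the loading needed for tightness when the optimum is unique. Both loadings are strictly below one. Whether first-order methods find better subgraphs with these smaller loadings is a separate question, which we have not tested.

## Appendix A: Proof of Theorem 2

Let $\tau=(S,Q)$ be a tie in which each vertex of $Q$ has $b$ neighbors in $S$. Its members have $e(S)+rb+\binom r2$ edges. We have $p(\boldsymbol x_\tau)=w(\tau)$ and

$$
\boldsymbol x_\tau^{\mathsf T}\boldsymbol A\boldsymbol x_\tau=2e(S)+2rb+r^2-\frac{r^2}q=2\big(e_k-\delta(\tau)\big)+w(\tau).
$$

By (2),

$$
h_\lambda(\boldsymbol x_\tau)-2e_k=(1-\lambda)w(\tau)-2\delta(\tau). \tag{5}
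$$

Now let $0<\lambda<1$, and let $\boldsymbol x$ be a non-integral local maximizer. Put $S=\{i:x_i=1\}$ and $Q=\{i:0<x_i<1\}$. The number $r=k-|S|=\sum_{i\in Q}x_i$ is an integer with $1\le r<q=|Q|$.

Write $\boldsymbol g=(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x$. For distinct $i,j\in Q$ and small $t$ of either sign, the point $\boldsymbol x+t(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$ is feasible. Moving to it changes $h_\lambda$ by

$$
2t(g_i-g_j)+2t^2(\lambda-A_{ij}).
$$

Local maximality gives $g_i=g_j$ and $A_{ij}\ge\lambda>0$. Thus $Q$ is a clique.

Let $b_i$ be the number of neighbors of $i\in Q$ in $S$. Since $Q$ is a clique, $g_i=b_i+r-(1-\lambda)x_i$. Therefore

$$
b_i-b_j=(1-\lambda)(x_i-x_j)\qquad(i,j\in Q).
$$

The left side is an integer and the right side has absolute value less than $1$, so both vanish. Hence $(S,Q)$ is a tie and $\boldsymbol x$ is its center.

Every global maximizer is therefore integral or a center, and all centers are feasible. With (5), this proves (3) for $0<\lambda<1$. There are finitely many ties, so both sides of (3) are continuous in $\lambda$. The identity thus extends to $\lambda=0$ and $\lambda=1$. □

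## Appendix B: Proof of Theorem 3

**Lemma 1.** *Let $k>\omega$ and $0<\lambda<1$. If the center of a tie $(S,Q)$ is a global maximizer of (1), then $q+r\le k$.*

*Proof.* Let $\boldsymbol x$ be the center, and put $\varepsilon=1-\lambda$, $s=|S|=k-r$ and $u=q-r$. Since $k>\omega\ge q$, we have $s>u\ge1$. We must show that $q\le s$.

Let $\bar{\boldsymbol A}$ be the adjacency matrix of the complement graph. For $\boldsymbol y\in\mathcal C_k^n$,

$$
h_\lambda(\boldsymbol y)=k^2-\lambda k-\Phi(\boldsymbol y),\qquad \Phi(\boldsymbol y):=\boldsymbol y^{\mathsf T}\bar{\boldsymbol A}\boldsymbol y+\varepsilon\|\boldsymbol y\|_2^2 .
$$

So $\boldsymbol x$ minimizes $\Phi$ over $\mathcal C_k^n$.

Each vertex of $Q$ has the same number $c$ of non-neighbors in $S$. Suppose $c=0$, and take $i\in S$ and $j\in Q$. Then $\partial_i\Phi(\boldsymbol x)\ge2\varepsilon>2\varepsilon r/q=\partial_j\Phi(\boldsymbol x)$. Moving a little weight from $i$ to $j$ would decrease $\Phi$, so $c\ge1$.

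Compare $\boldsymbol x=\mathbf 1_S+(1-u/q)\mathbf 1_Q$ with the feasible point $\boldsymbol z=(1-u/s)\mathbf 1_S+\mathbf 1_Q$. If $S$ contains $\bar m$ non-edges, then

$$
\begin{aligned}
\Phi(\boldsymbol x)&=2\bar m+2cq(1-u/q)+\varepsilon\,(s+q-2u+u^2/q),\\
\Phi(\boldsymbol z)&=2\bar m(1-u/s)^2+2cq(1-u/s)+\varepsilon\,(s+q-2u+u^2/s).
\end{aligned}
$$

Consequently,

$$
0\le\Phi(\boldsymbol z)-\Phi(\boldsymbol x)\le u\Big(\frac1s-\frac1q\Big)(\varepsilon u-2cq).
$$

The last factor is negative, so $q\le s$. □

The extremal graphs come from the next lemma. The *non-degree* of a vertex is the number of non-edges that contain it.

**Lemma 2.** *Let $q\ge2$ and $N\ge2q$. There exist a $q$-partite graph $H$ on $N$ vertices, a $q$-clique $Q$ of $H$ and an integer $D\le N/q+1$ with the following properties.*

1. *All vertices have non-degree at most $D$, and the vertices of $Q$ have non-degree exactly $D$.*
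2. *Some $v\in Q$ and $y\notin Q$ lie in different parts and are non-adjacent.*
3. *If $N=2q$, then $D=2$ and $H$ has exactly $2q$ non-edges.*

*Proof.* Let $a=\lfloor N/q\rfloor\ge2$. Start from the complete $q$-partite graph on $N$ vertices whose parts have size $a$ (small) or $a+1$ (large). Index the parts modulo $q$. Choose distinct vertices $v_i,y_i$ in part $i$, and let $Q=\{v_1,\dots,v_q\}$. Delete the $q$ edges $v_iy_{i+1}$. This gives property 2.

If all parts are small, stop and take $D=a$. The vertices $v_i$ and $y_i$ have non-degree $a$, and all others have non-degree $a-1$. This gives properties 1 and 3.

Otherwise $N>2q$, and we take $D=a+1$. Let $y_i'=y_i$ if part $i$ is small, and let $y_i'$ be a third vertex of part $i$ if it is large. At this stage all non-degrees are at most $a+1$. Each $y_i'$ has non-degree $a$. Each $v_i$ has non-degree $a$ if its part is small, and $a+1$ if it is large.

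For each small part $i$, delete the edge $v_iy'_{i-1}$. This edge is still present. For $q\ge3$, the parts $i-1$ and $i+1$ differ. For $q=2$, the other part is large, so $y'_{i-1}\ne y_{i+1}$. Each $y_j'$ is used at most once, so property 1 holds.

Every deleted edge has an end outside $Q$, so $Q$ remains a clique. □

**Upper bound.** For $0<\lambda<1$, Theorem 2 and Lemma 1 show that every non-integral global maximizer is the center of a tie of width at most $\Gamma$. By (5),

$$
\operatorname{gap}_\lambda(\mathcal G,k)=\max\Big\{0,\ \max_{\tau:\,w(\tau)\le\Gamma}\big[(1-\lambda)w(\tau)-2\delta(\tau)\big]\Big\}. \tag{6}
$$

By continuity, (6) holds on all of $[0,1]$. Since $\delta(\tau)\ge0$, the bound follows.

**Equality.** Let $(q,r)$ attain the maximum in (4). Put $u=q-r$ and $N=k+u$, so that $N\ge2q$. Take $H,Q,D$ from Lemma 2, and let $S=V(H)\setminus Q$. Then $|S|=k-r$, and every vertex of $Q$ has $|S|-D$ neighbors in $S$. Thus $\tau_0=(S,Q)$ is a tie of width $\Gamma$.

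A $k$-set of $H$ is obtained by deleting $u$ vertices. This destroys at most $uD$ non-edges, and exactly $uD$ if the deleted vertices lie in $Q$. Hence the members of $\tau_0$ are densest $k$-sets of $H$. Let $M$ be the number of non-edges in a member.

If $q=\omega$, take $\mathcal G=H$.

If $q<\omega$, then $q+r=k$, since otherwise $(q+1,r)$ would give a larger value in (4). Thus $N=2q$, and property 3 gives

$$
M=2q-2u=2r\le k-1. \tag{7}
$$

Let $\mathcal G$ be the disjoint union of $H$ and $K_\omega$. No $k$-set fits inside $K_\omega$. A $k$-set that meets more than one piece of a disjoint union has at least $k-1$ non-edges. By (7), the members of $\tau_0$ are still densest.

In both cases $\mathcal G$ has clique number $\omega$, and $\tau_0$ has deficit $0$. By (5), the gap is at least $(1-\lambda)\Gamma$. □

## Appendix C: Proof of Theorem 4

**Sufficiency in (a).** Let $\max\{0,\Lambda\}<\lambda<1$, so that $(1-\lambda)\Gamma<2$. An integral global maximizer is the indicator vector of a densest $k$-set. By Theorem 2 and Lemma 1, any other global maximizer is the center of a tie $\tau$ with $w(\tau)\le\Gamma$. By (5),

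$$
0\le(1-\lambda)w(\tau)-2\delta(\tau)<2-2\delta(\tau).
$$

So $\delta(\tau)=0$, and every top-$k$ rounding is densest.

**Sufficiency in (b).** In a swap-free instance every tie has $\delta(\tau)\ge1$. By (6),

$$
\operatorname{gap}_\lambda(\mathcal G,k)\le\max\{0,(1-\lambda)\Gamma-2\}. \tag{8}
$$

The right side vanishes for $\lambda\ge\Lambda$.

**Failure of exact rounding at $\lambda=0$.** Take the complete $\omega$-partite graph with parts of size $k+1$. In the first part, give weight $1/\omega$ to $k$ vertices and weight $0$ to the remaining one. Give weight $k/(\omega(k+1))$ to every vertex of the other parts.

Each part has total weight $k/\omega$, so $\boldsymbol x^{\mathsf T}\boldsymbol A\boldsymbol x=k^2(1-1/\omega)$. This is the global maximum by Theorem 1. The top-$k$ rounding lies in the first part and contains no edge, whereas $e_k>0$.

**A graph with a unique optimum.** If $\Lambda\le0$, nothing remains to be proved. Assume $\Lambda>0$, that is, $\Gamma>2$. Keep $q,r,N,H,D,\tau_0$ and $M$ from the equality part of Appendix B. Since $q/4\ge\Gamma>2$, we have $k>q\ge9$. Since $N<k+q$,

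$$
D\le\frac Nq+1<\frac k9+2<\frac k2 . \tag{9}
$$

Let $v,y$ be as in property 2 of Lemma 2, and let $T$ be a member of $\tau_0$ containing $v$. It also contains $y$, because $y\in S$. Let $H'$ be a new copy of $H[T]$ with the edge $vy$ added. Then $H'$ is $q$-partite, with $k$ vertices and $M-1$ non-edges.

Let $\mathcal G$ be the disjoint union of $H$ and $H'$, together with $K_\omega$ if $q<\omega$. Its clique number is $\omega$. We claim that every $k$-set $X\ne V(H')$ has at least $M$ non-edges. This holds if $X\subseteq V(H)$, so suppose that $X$ meets more than one piece.

- If $q<\omega$, then $X$ has at least $k-1\ge M$ non-edges by (7).
- If $q=\omega$, then $X$ has $j$ vertices in one piece and $k-j$ in the other, where $1\le j\le k/2$. Up to one added edge, the portion with $k-j$ vertices is a copy of an induced subgraph of $H$. Extending that subgraph to a $k$-set of $H$ adds at most $jD$ non-edges and results in at least $M$. So the portion has at least $M-jD-1$ non-edges. Counting also the $j(k-j)$ pairs between the pieces, $X$ has at least $M-1+j(k-j-D)$ non-edges. By (9), this is at least $M$.

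Thus $V(H')$ is the unique densest $k$-set of $\mathcal G$, and $\tau_0$ has deficit $1$ in $\mathcal G$.

By (5) and (8), for $0\le\lambda\le\Lambda$ the gap equals $(1-\lambda)\Gamma-2$, and the center of $\tau_0$ is a global maximizer. Its roundings are not densest, which completes the proof of necessity in (a). The gap is positive for $\lambda<\Lambda$, which proves necessity in both versions of (b). □

## Appendix D: Proof of Theorem 5

Write $\lambda_d=\lambda_d(k)$, and note that $k\lambda_d=k^d-d!\binom kd$. Let $\sigma_j$ denote the $j$-th elementary symmetric polynomial.

**Lemma 3.** *For every $\boldsymbol x\in\mathcal C_k^n$,*

$$
d!\Big(\sigma_d(\boldsymbol x)-\binom kd\Big)\le\lambda_d\,p(\boldsymbol x).
$$

*Proof.* We first reduce to points with a single fractional value, by a standard argument (Hoeffding 1956). On $\mathcal C_k^n$ we have $p=2\sigma_2-k(k-1)$. It therefore suffices to check the inequality at one maximizer of $\psi=d!\,\sigma_d-2\lambda_d\sigma_2$ over $\mathcal C_k^n$. Choose a maximizer with the fewest fractional coordinates.

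Suppose two fractional coordinates $x_i,x_j$ vary with their sum fixed. Since $\psi$ is symmetric and multilinear, it takes the form $\alpha+\beta x_ix_j$. If $\beta\le0$, it is convex on the feasible segment, and an endpoint is a maximizer with fewer fractional coordinates. So $\beta>0$, which forces $x_i=x_j$.

The inequality is trivial at integral points. We may thus assume that $\boldsymbol x$ has $k-r$ coordinates equal to $1$, has $q$ coordinates equal to $r/q$, and is zero elsewhere. Here $1\le r<q$, $r\le k$ and $p(\boldsymbol x)=r(1-r/q)$.

Let $\preceq$ denote coefficientwise comparison of power series in $z$. Put $L=1+z$ and $E=\exp(z)$, so that $0\preceq L\preceq E$. For $j\ge0$ define

$$
\varphi_j(t)=\prod_{1\le i<j}\max\{1-it,0\}\qquad(t\ge0).
$$

This is a product of nonnegative, nonincreasing convex functions, so it is convex. The coefficients of $z^j$ in $(1+rz/q)^q$, $L^r$ and $E^r$ are $r^j/j!$ times $\varphi_j(1/q)$, $\varphi_j(1/r)$ and $\varphi_j(0)$, respectively. Since $1/q=(r/q)\cdot(1/r)+(1-r/q)\cdot0$, convexity gives

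$$
(1+rz/q)^q-L^r\ \preceq\ (1-r/q)(E^r-L^r). \tag{10}
$$

Next,

$$
L^{k-r}(E^r-L^r)=\sum_{i=0}^{r-1}(E-L)E^iL^{k-1-i}.
$$

The series $(E-L)E^iL^{k-1-i}$, for $0\le i\le k-1$, are nondecreasing in $i$ with respect to $\preceq$. So the average of the first $r$ of them is at most the average of all $k$:

$$
L^{k-r}(E^r-L^r)\ \preceq\ \frac rk\,(E^k-L^k). \tag{11}
$$

Multiplying (10) by $L^{k-r}$ and applying (11), we obtain

$$
\prod_{i=1}^n(1+x_iz)-L^k\ \preceq\ \frac{p(\boldsymbol x)}k\,(E^k-L^k).
$$

Comparing the coefficients of $z^d$ proves the lemma. □

**Sufficiency.** Let $\bar{\mathcal H}$ consist of the $d$-sets not in $\mathcal H$, so that $f_{\mathcal H}=d!\,\sigma_d-f_{\bar{\mathcal H}}$. The polynomial $f_{\bar{\mathcal H}}$ is multilinear with nonnegative coefficients. It is therefore concave along each direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$.

Given $\boldsymbol x\in\mathcal C_k^n$, we apply pipage rounding (Ageev and Sviridenko 2004). Pick two fractional coordinates and move along this direction to an endpoint of the feasible segment, without increasing $f_{\bar{\mathcal H}}$. Each such step reduces the number of fractional coordinates. We end at an integral $\boldsymbol y\in\mathcal C_k^n$ with $f_{\bar{\mathcal H}}(\boldsymbol y)\le f_{\bar{\mathcal H}}(\boldsymbol x)$.

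For $\lambda\ge\lambda_d$, Lemma 3 gives

$$
f_{\mathcal H}(\boldsymbol x)-f_{\mathcal H}(\boldsymbol y)\le d!\Big(\sigma_d(\boldsymbol x)-\binom kd\Big)\le\lambda p(\boldsymbol x)=\lambda\big(\|\boldsymbol y\|_2^2-\|\boldsymbol x\|_2^2\big).
$$

So the objective at $\boldsymbol y$ is at least the objective at $\boldsymbol x$.

**Necessity.** For the complete $d$-uniform hypergraph, every integral feasible point has value $d!\binom kd+\lambda k$. The value at $(k/n)\mathbf 1_{[n]}$ tends to $k^d$ as $n\to\infty$. This limit is strictly larger when $\lambda<\lambda_d$. □

## Appendix E: Proof of Theorem 6

**Membership.** Binary search finds $e_k$ with $O(\log n)$ queries to an NP oracle. One further query asks whether some $\boldsymbol x\in\mathcal C_k^n$ has $h_\lambda(\boldsymbol x)>2e_k$. This is an NP query, because a rational quadratic function on a nonempty rational polytope has a rational maximizer of polynomial bit length (Vavasis 1990).

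**The source problem.** Given graphs $G_1,G_2$, it is $\Theta_2^p$-complete to decide whether the minimum vertex cover size of $G_1$ is at most that of $G_2$ (Spakowski and Vogel 2000; see also Wagner 1987).

Add at least one isolated vertex to each graph so that their orders agree, and let $v$ be a vertex added to $G_1$. Let $F$ be the disjoint union of the two complements. The vertex $v$ lies in every maximum clique of the complement of $G_1$. So the answer is yes exactly when $v$ lies in a maximum clique of $F$.

Let $N=|V(F)|\ge2$, and let $U$ consist of $V(F)$ and $N$ dummy elements. Put $\varepsilon=1-\lambda>0$ and $\kappa=1+\lceil\varepsilon\rceil$. For distinct $a,b\in U$, set $W(a,b)=0$ if $ab$ is a non-edge of $F$. Otherwise set

$$
W(a,b)=\kappa\big(N+|\{a,b\}\cap V(F)|\big).
$$

Write $W(T)$ for the total weight of the pairs inside $T\subseteq U$. If $|T|=N$ and $X=T\cap V(F)$ contains $\bar e(X)$ non-edges, then

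$$
W(T)=\kappa\Big(N\binom N2+(N-1)|X|-(N+2)\,\bar e(X)\Big).
$$

Replacing an end of a non-edge of $X$ by an unused dummy increases $W(T)$. So the maximum $W^*$ over sets of size $N$ is attained exactly when $X$ is a maximum clique of $F$. Every other set of size $N$ has weight at most $W^*-\kappa$.

**The instance.** Let $t=W(U)+3+\lceil2\varepsilon\rceil$ and $k=Nt$. For each $a\in U$ create a clique $V_a$ on $t$ vertices, except that $V_v$ has $t+1$ vertices. Join $V_a$ to $V_b$ by $W(a,b)$ edges, in such a way that all these cross edges together form a matching $B$. By the choice of $t$, this is possible and leaves at least two unmatched vertices in each clique.

The resulting graph $\mathcal G$ can be built in polynomial time, and its clique number is $t+1<k$.

**An upper bound on the objective.** Let $\boldsymbol x$ be feasible and put $m_a=\sum_{i\in V_a}x_i$. By (2),

$$
h_\lambda(\boldsymbol x)+k=\sum_a m_a^2+2\sum_{ij\in B}x_ix_j+\varepsilon\,p(\boldsymbol x). \tag{12}
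$$

Let $T\subset U$ index $N$ largest values $m_a$, and put $\ell=\sum_{a\notin T}m_a=\sum_{a\in T}(t-m_a)$. Let $\chi=1$ if $v\in T$, and $\chi=0$ otherwise.

Since $B$ is a matching, its edges with an end outside the cliques of $T$ contribute at most $\ell$ to $\sum_{ij\in B}x_ix_j$. Also, $x_i(1-x_i)$ is at most $1-x_i$ inside the cliques of $T$, and at most $x_i$ outside them. Hence

$$
\sum_{ij\in B}x_ix_j\le W(T)+\ell,\qquad p(\boldsymbol x)\le2\ell+\chi . \tag{13}
$$

Let $\theta=\min_{a\in T}m_a$, so that $\theta\le t$. Since $m_a\le\theta$ for $a\notin T$,

$$
Nt^2-\sum_am_a^2=\sum_am_a(t-m_a)\ \ge\ \sum_{a\in T}(m_a-\theta)(t-m_a)+\theta\ell+(t-\theta)\ell .
$$

A term of the last sum can be negative only if $a=v$ and $m_v=t+\eta$ with $0<\eta\le1$. In that case the numbers $t-m_a$, for $a\in T\setminus\{v\}$, are nonnegative and sum to $\ell+\eta$. So $t-\theta\le\ell+\eta$, and the term is at least $-\eta(\ell+2\eta)\ge-\ell-2$. In all cases,

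$$
\sum_am_a^2\le Nt^2-(t-1)\ell+2\chi. \tag{14}
$$

Since $t\ge3+2\varepsilon$, (12)–(14) give

$$
h_\lambda(\boldsymbol x)+k\le Nt^2+2W(T)+(2+\varepsilon)\chi. \tag{15}
$$

If $\boldsymbol x$ is integral, then $p(\boldsymbol x)=0$, and the same estimates give

$$
h_\lambda(\boldsymbol x)+k\le Nt^2+2W^*+2. \tag{16}
$$

**Correctness.** Suppose that $v$ lies in no maximum clique of $F$. Then $\chi=1$ implies $W(T)\le W^*-\kappa$. As $2\kappa\ge2+\varepsilon$, (15) gives $h_\lambda(\boldsymbol x)+k\le Nt^2+2W^*$ for every feasible $\boldsymbol x$. If $T$ has size $N$ and weight $W^*$, the union of its cliques is a $k$-set that attains this bound. The relaxation is tight.

Suppose instead that $v$ lies in a maximum clique of $F$. Choose $T\ni v$ of size $N$ with $W(T)=W^*$. The union of its cliques has $k+1$ vertices. Pick $a\in T\setminus\{v\}$. Give weight $1/2$ to two unmatched vertices of $V_a$, weight $1$ to the rest of the union, and weight $0$ elsewhere. This point is feasible, and (12) gives

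$$
h_\lambda(\boldsymbol x)+k=Nt^2+2+2W^*+\varepsilon/2 .
$$

By (16), it is strictly better than every integral point. The relaxation is not tight.

We have reduced the complement of a $\Theta_2^p$-complete problem to tightness. Since $\Theta_2^p$ is closed under complement, the theorem follows. □
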